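# Partially Symmetrized Eulerian Graphs Need Few Directed Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\beta$-partial symmetrization of Kyng, Meierhans and Probst Gutenberg adds $\beta$ copies of the underlying undirected graph to an Eulerian graph. We ask how many directed edges are needed to approximate the result. For a strongly connected Eulerian graph on $n$ vertices and $t=\epsilon(1+\beta)\ge 1$, we show that $O(n/t)$ directed edges suffice for an $\epsilon$-approximation, provided new edges are allowed. The directed cycle shows that this is optimal for $1\le t\le n/8$. Previous sparsifiers give $O(n)$ edges.

More generally, after any undirected graph is added so that the sum is connected, the directed part can be replaced by a number of edges proportional to its total leverage, for every fixed accuracy. This yields ultrasparsifiers for Eulerian graphs: an undirected spanning tree and $n/k$ directed edges form a preconditioner of condition number $O(k\log n\log\log n)$. These are existence results and hold for arbitrary weights. For polynomially bounded weights, a randomized nearly-linear time algorithm sparsifies the directed part with a polylogarithmic loss in size.

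## 1 Introduction

The Laplacian solver of Spielman and Teng [ST04] uses spectral sparsification in two regimes. Accurate sparsifiers have small error and roughly linear size. Ultrasparsifiers accept a large error and keep only a few edges beyond a spanning tree. For Eulerian directed graphs, the accurate regime was introduced by Cohen-Kelner-Peebles-Peng-Rao-Sidford-Vladu [CKP+17], and the optimal size $O(n/\epsilon^2)$ was recently reached by Peng-Sachdeva-Zhang-Zhao [PSZZ26].

Kyng, Meierhans and Probst Gutenberg [KMP22] showed how to make use of large errors in the directed setting. They replace an Eulerian graph $\vec G$ by its *$\beta$-partial symmetrization* $\beta\,\mathcal U(\vec G)+\vec G$, where $\mathcal U(\vec G)$ is the undirectification of $\vec G$. This costs a factor $O(\beta)$ in Richardson iterations. In return, the directed part may be replaced by a graph $\vec R$ with spectral error of order $\beta$. They spend this tolerance on derandomization, and their $\vec R$ has $\tilde O(n)$ edges.

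We ask what the same tolerance is worth in size: *how many directed edges does a partially symmetrized graph need?* Reweighting edges cannot give a sublinear answer, since a directed cycle has no proper nonempty Eulerian subgraph. We show that the directed part can instead be moved onto about $n/\beta$ vertices, and that about $n/\beta$ edges between them suffice.

### 1.1 Prior Work

**Eulerian Sparsification.** Eulerian sparsifiers have been built from expander decompositions [CKP+17], short cycle decompositions [CGP+18] and effective resistance decompositions [JSS+25, PSZZ26]. None of these bounds drops below $n$ edges. At the other extreme, for error of order $n$ the directed part can simply be deleted [CKP+16]. We know of no earlier bound that interpolates between the two.

**Partial Symmetrization.** After [KMP22], partial symmetrization was used by Zhao [Zha25] for dynamic directed sparsifiers. In both works it makes sparsification easier, and the size bounds remain at least linear.

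**Ultrasparsifiers.** Kolla-Makarychev-Saberi-Teng [KMST10] showed how to sparsify one undirected graph in the presence of another, with a size governed by a trace. They obtained ultrasparsifiers with $n-1+n/k$ edges and condition number $k\log n\,(\log\log n)^{O(1)}$. Jambulapati and Sidford [JS21] gave further trade-offs, including condition number $O(k^2)$. Theorems 1.2 and 1.3 below are Eulerian counterparts of these results.

**Schur Complements.** Eulerian Schur complements and their sparse approximations were developed in [CKK+18, PS22]. Choosing terminals at random so that random walks reach them early is an idea used by Durfee-Gao-Goranci-Peng [DGGP19] for undirected graphs. We use both in our algorithm.

### 1.2 Our Contributions

We use the notion of approximation from [CKP+17], recalled in Section 3.3. We write $U_{\vec G}$ for the Laplacian of $\mathcal U(\vec G)$. Weights are arbitrary positive reals unless stated otherwise. The graph $\vec R$ is always Eulerian and has the same vertex set as $\vec G$. It need not be a subgraph of $\vec G$ or have the same degrees.

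**Theorem 1.1.** *Let $\vec G$ be a strongly connected Eulerian graph on $n$ vertices and let $t\ge1$. There is an Eulerian graph $\vec R$ with $O(n/t)$ edges such that*
$$\big\|U_{\vec G}^{+/2}(L_{\vec R}-L_{\vec G})U_{\vec G}^{+/2}\big\|_2\le t .$$
*Equivalently, if $t=\epsilon(1+\beta)$ with $\beta\ge0$, then $\beta\,\mathcal U(\vec G)+\vec R$ is an $\epsilon$-approximation of $\beta\,\mathcal U(\vec G)+\vec G$.*

*Conversely, let $\vec G$ be the unweighted directed $n$-cycle. Then every Eulerian $\epsilon$-approximation of $\beta\,\mathcal U(\vec G)+\vec G$ has at least $n/(2t)-2$ vertex pairs with $w(u,v)\ne w(v,u)$.*

Thus the optimal size, which is of order $n/t^2$ for errors $t<1$, continues as $n/t$ for $t\ge1$. Our method does not require the added graph to be a multiple of $\mathcal U(\vec G)$.

**Theorem 1.2.** *Let $\vec G$ be Eulerian and let $H$ be an undirected graph on the same vertices, with $H+\mathcal U(\vec G)$ connected. Let*
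$$\tau=\operatorname{tr}\big((L_H+U_{\vec G})^+U_{\vec G}\big).$$
*For every $\epsilon\in(0,1)$ there is an Eulerian graph $\vec R$ with $O(\tau/\epsilon^5)$ edges such that $H+\vec R$ is an $\epsilon$-approximation of $H+\vec G$.*

The bound has no dependence on $n$. The quantity $\tau$ is the sum of the leverage scores of the edges of $\mathcal U(\vec G)$ inside $H+\mathcal U(\vec G)$. Choosing a very sparse $H$ gives ultrasparsifiers. We measure a preconditioner $P$ of $L$ by $\operatorname{cond}(L,P)=\|P^+L\|\,\|L^+P\|$, with operator norms induced by $(P+P^T)/2$. For symmetric matrices this is the usual relative condition number.

**Theorem 1.3.** *Let $\vec G$ be a strongly connected Eulerian graph on $n\ge3$ vertices and let $k\ge1$. There are a reweighted subgraph $H$ of $\mathcal U(\vec G)$ with at most $n-1+n/k$ edges and an Eulerian graph $\vec R$ with at most $n/k$ edges such that*
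$$\operatorname{cond}(L_{\vec G},\,L_H+L_{\vec R})=O\big(\min\{k^2,\ k\log n\log\log n\}\big).$$
*The second bound is attained with $H$ a spanning tree.*

Finally, the directed part can be sparsified quickly at a polylogarithmic loss.

**Theorem 1.4.** *Suppose the input has $m$ edges and polynomially bounded weights. With high probability, a randomized algorithm computes*

1. *a graph $\vec R$ with the error guarantee of Theorem 1.1 and $\tilde O(n/t)$ edges in time $\tilde O(m)$, for $1\le t\le n$;*
2. *a graph $\vec R$ with the error guarantee of Theorem 1.2 and $\tilde O((1+\tau)\epsilon^{-O(1)})$ edges in time $\tilde O(m\epsilon^{-O(1)})$.*

**Open Questions.** We do not know whether $\epsilon^{-5}$ in Theorem 1.2 can be replaced by $\epsilon^{-2}$. Also, condition number $K$ gives $O(K)$ iterations of conjugate gradient on the normal equations per constant error reduction, compared with $O(\sqrt K)$ iterations for symmetric systems. We leave open whether Eulerian ultrasparsifiers can achieve the accelerated rate.

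## 2 Overview

On the directed cycle, $\vec R$ is a shorter directed cycle through every $\Theta(t)$-th vertex. In general we call the vertices that $\vec R$ uses *terminals*. The work lies in deciding what "every $t$-th vertex" means in a weighted graph, and in showing that such vertices capture the directed part.

**From Leverage to Terminals.** Give each vertex a mass proportional to the leverage of its directed edges. Run the random walk of the *undirected* graph $H+\mathcal U(\vec G)$ until it hits a terminal, collecting the mass of each distinct vertex on the way. The *exposure* of the terminal set is the expected collected mass from the worst starting vertex. Random terminals achieve exposure $\kappa$ with a logarithmic overhead. A greedy procedure with geometrically decreasing thresholds needs only $1+O(\tau/\kappa)$ terminals.

**From Exposure to Spectral Bounds.** Let $S$ be the skew-symmetric part of $L_{\vec G}$, and let $\Gamma$ be the Green's function of the walk stopped at the terminals. Across an edge, $\Gamma$ changes by at most the effective resistance times a hitting probability. Hence the absolute row sums of $\Gamma S$ are at most $\kappa$. By skew-symmetry, this bounds $x^TSy$ in the energy norm when both $x$ and $y$ vanish on the terminals.

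We need a bound when only $y$ vanishes there. The form $x^TSy$ is the signed area enclosed by $\vec G$ when each vertex $v$ is drawn at $(x_v,y_v)$. We map the upper half-plane into a Hilbert space by a Lipschitz map that scales area by a constant and sends the whole boundary line to the origin. The first bound then applies to the image.

**From Terminals to a Sparse Graph.** We eliminate all non-terminals from $H+\vec G$. The symmetric part of a directed Schur complement can in general be much larger than that of the original matrix [PS22], but the bounds above rule this out for our terminals. The Schur complement is close to $L_{\vec G}$ up to a term of size $L_H$, which we make small by first scaling $H$ down. An accurate sparsifier of this Schur complement is $\vec R$.

## 3 Preliminaries

### 3.1 Linear Algebra

For a positive semidefinite (PSD) matrix $B$ we let $\|x\|_B^2=x^*Bx$. We write $B^+$ for the pseudoinverse and $B^{+/2}$ for its square root. For a real square matrix $A$ we write
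$$A\sqsubseteq B\quad\text{if}\quad |x^TAy|\le\|x\|_B\|y\|_B\ \text{ for all real }x,y .$$
This relation is preserved when $B$ grows in the Loewner order. By Cauchy–Schwarz, $A_1\sqsubseteq B_1$ and $A_2\sqsubseteq B_2$ imply $A_1+A_2\sqsubseteq B_1+B_2$. If $\ker B$ is spanned by $\mathbf 1$, then $A\sqsubseteq\epsilon B$ means that $A\mathbf 1=A^T\mathbf 1=0$ and $\|B^{+/2}AB^{+/2}\|_2\le\epsilon$.

**Fact 3.1.** *If $(A+A^T)/2\succeq cI$ with $c>0$, then $A$ is invertible and $\|A^{-1}\|_2\le1/c$.*

Indeed, $c\|x\|_2^2\le x^TAx\le\|x\|_2\|Ax\|_2$. The notation $\tilde O$ hides polylogarithmic factors in $n$, and running times count arithmetic operations.

### 3.2 Graph Laplacians

A directed graph with weights $w$ has Laplacian $L_{\vec G}=\sum_{e=(u,v)}w_e(\mathbf e_u-\mathbf e_v)\mathbf e_u^T$. It is *Eulerian* if every vertex has equal weighted in- and out-degree. An undirected edge is identified with two opposite directed edges of the same weight. The graph $\mathcal U(\vec G)$ has an undirected edge of weight $w_e/2$ for each edge $e$ of $\vec G$.

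For $e=(u,v)$ let $\Delta_ex=x_u-x_v$. If $\vec G$ is Eulerian, then $L_{\vec G}=U_{\vec G}+S_{\vec G}$, where
$$x^TU_{\vec G}\,y=\frac12\sum_ew_e\,\Delta_ex\,\Delta_ey,\qquad x^TS_{\vec G}\,y=\sum_{e=(u,v)}w_e\,\frac{y_u+y_v}{2}\,\Delta_ex. \tag{1}$$
The matrix $S_{\vec G}$ is skew-symmetric, because $x^TS_{\vec G}y+y^TS_{\vec G}x=\sum_ew_e(x_uy_u-x_vy_v)=0$.

### 3.3 Directed Graph Approximation

Following [CKP+17], an Eulerian graph $\vec G'$ is an *$\epsilon$-approximation* of $\vec G$ if $L_{\vec G'}-L_{\vec G}\sqsubseteq\epsilon U_{\vec G}$.

**Theorem 3.2** (Theorem 1.2 in [PSZZ26]). *For every $\epsilon\in(0,1)$, every Eulerian graph on $n$ vertices has an Eulerian $\epsilon$-approximation with $O(n/\epsilon^2)$ edges.*

### 3.4 Schur Complements

For $C\subseteq V$ and $F=V\setminus C$ with $A_{FF}$ invertible, let
$$\operatorname{Sc}(A,C)=A-A_{VF}A_{FF}^{-1}A_{FV}.$$
This is the usual Schur complement, padded with zeros outside $C\times C$. We use three standard properties (see [CKK+18, PS22]).

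- If $E$ is supported on $C\times C$, then $\operatorname{Sc}(A+E,C)=\operatorname{Sc}(A,C)+E$.
- Eliminating vertices in stages gives the same result as eliminating them at once.
- For nonempty $C$, the Schur complement of a strongly connected Eulerian Laplacian is the Laplacian of a strongly connected Eulerian graph on $C$.

## 4 Moving the Directed Part onto Terminals

Fix $\vec G$ and $H$ as in Theorem 1.2. We abbreviate $L=L_{\vec G}=U+S$ and set
$$N=L_H+U,\qquad M=L_H+L=N+S,\qquad \tau=\operatorname{tr}(N^+U).$$
In this section $\|x\|$ means $\|x\|_N$. The following lemma is our main tool.

**Lemma 4.1** (Terminal Sparsification). *For every $\delta\in(0,1)$ there is an Eulerian graph $\vec R$ with $O(\tau/\delta^2)$ non-isolated vertices and $O(\tau/\delta^4)$ edges such that*
$$L_{\vec R}-L\sqsubseteq L_H+\delta N .$$

Its proof rests on finding a small set with the following property.

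**Definition 4.2.** A nonempty set $C\subseteq V$ is *$\eta$-grounding* if
$$\max\{|x^TLy|,\ |y^TLx|\}\le\eta\|x\|\|y\|$$
for all $x\in\mathbb R^V$ and all $y\in\mathbb R^V$ that vanish on $C$.

Every superset of an $\eta$-grounding set is $\eta$-grounding.

### 4.1 Choosing the Terminals

For an edge $e=(u,v)$ of $\vec G$, let $r_e=(\mathbf e_u-\mathbf e_v)^TN^+(\mathbf e_u-\mathbf e_v)$ be its effective resistance. Define the *mass* of a vertex as $\mu_v=\sum_{e\ni v}w_er_e$, where the sum is over its in- and out-edges in $\vec G$. By (1), $\tau=\frac12\sum_ew_er_e$, so $\mu(V)=4\tau$.

Consider the random walk on the undirected graph with Laplacian $N$. Let $T_v\ge0$ and $T_C\ge0$ be the first times at which it is at $v$ and in $C$. For nonempty $C$ and $B\subseteq V$, put
$$h_v^C(a)=\Pr_a[T_v<T_C],\qquad \phi_B^C(a)=\sum_{v\in B}\mu_vh_v^C(a).$$
These quantities do not increase when $C$ grows. The *exposure* of $C$ is $\max_a\phi_V^C(a)$. We first control an average over starting points.

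**Lemma 4.3.** *Let $\mu(B)>0$ and $\Phi_B(C)=\sum_{a\in B}\mu_a\phi_B^C(a)$. Start from any nonempty $C$ and, $\ell\ge1$ times, add a vertex that minimizes the new value of $\Phi_B$. Afterwards $\Phi_B(C)\le2\mu(B)^2/\ell$.*

*Proof.* Let $b=\mu(B)$ and start the walk at $a\in B$ with probability $\mu_a/b$. Let $X=\sum_{v\in B}\mu_v\mathbb 1[T_v<T_C]$ and $\psi=\mathbb E[X]/b\le1$, so that $\Phi_B(C)=b^2\psi$.

Adding $u$ to $C$ lowers $X$ by $\sum_{v\in B}\mu_v\mathbb 1[T_u\le T_v<T_C]$. Of any two vertices counted by $X$, one is visited no later than the other. Therefore
$$\sum_{u\in B}\frac{\mu_u}{b}\sum_{v\in B}\mu_v\mathbb 1[T_u\le T_v<T_C]\ \ge\ \frac{X^2}{2b}.$$
The best vertex thus lowers $\psi$ by at least $\mathbb E[X^2]/(2b^2)\ge\psi^2/2$. While $\psi$ stays positive, each step raises $1/\psi$ by at least $1/2$. After $\ell$ steps, $\psi\le2/\ell$. ∎

To handle every starting point, we repeat this on the starting points that remain bad. Each repetition counts only the mass of those bad points.

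> **Algorithm 1:** Terminals($\mu,\kappa$)
>
> Let $C$ consist of one arbitrary vertex, and let $B_0=V$. For $i=0,1,2,\dots$, with $\kappa_i=\kappa/2^{i+1}$:
>
> 1. If $\mu(B_i)\le\kappa_i$, set $B_{i+1}=\emptyset$ and return $C$.
> 2. Enlarge $C$ by Lemma 4.3 with $B=B_i$ and $\ell_i=\lceil8\mu(B_i)/\kappa_i\rceil$.
> 3. Set $B_{i+1}=\{a\in B_i:\phi^C_{B_i}(a)>\kappa_i\}$.

**Lemma 4.4.** *For every $\kappa>0$, Algorithm 1 returns a set $C$ of exposure at most $\kappa$ with $|C|\le1+144\tau/\kappa$.*

*Proof.* After step 2 we have $\Phi_{B_i}(C)\le\mu(B_i)\kappa_i/4$. Markov's inequality gives $\mu(B_{i+1})\le\mu(B_i)/4$. Hence $\mu(B_i)/\kappa_i\le2^{1-i}\mu(V)/\kappa$, and the algorithm stops. Whenever step 2 is executed, $\mu(B_i)>\kappa_i$ and so $\ell_i\le9\mu(B_i)/\kappa_i$. In total, at most $36\mu(V)/\kappa=144\tau/\kappa$ vertices are added.

Let $C$ be the final set. The layers $D_i=B_i\setminus B_{i+1}$ partition $V$. Every $a\in D_i$ satisfies $\phi_{B_i}^C(a)\le\kappa_i$. This follows from step 3 and monotonicity, and for the last layer from $\mu(B_i)\le\kappa_i$.

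Now start the walk at any vertex $a$. It collects no mass from $D_i$ before its first visit to $D_i$. The strong Markov property at that visit gives
$$\phi^C_{D_i}(a)\le\max_{a'\in D_i}\phi^C_{B_i}(a')\le\kappa_i$$
for every nonempty layer. Summing over $i$ gives $\phi_V^C(a)\le\kappa$. ∎

### 4.2 Grounding Both Vectors

Fix a set $C$ of exposure at most $\kappa$. Let $F=V\setminus C$ and write $h_v=h^C_v$. Let $\Gamma$ be the symmetric matrix $N_{FF}^{-1}$, padded with zeros. The column $\Gamma\mathbf e_v$ vanishes on $C$ and is harmonic outside $C\cup\{v\}$, so
$$\Gamma(a,v)=h_v(a)\,\Gamma(v,v). \tag{2}$$

**Lemma 4.5.** *For every edge $e=(u,v)$ and every vertex $a$,*
$$|\Gamma(a,u)-\Gamma(a,v)|\le r_e\,\big(h_u(a)+h_v(a)\big).$$

*Proof.* Let $b=\mathbf e_u-\mathbf e_v$ and $f=\Gamma b$. By (2) and the symmetry of $\Gamma$, we have $f_u\ge0\ge f_v$. Moreover,
$$\|f\|^2=b^T\Gamma b=f_u-f_v\le\sqrt{r_e}\,\|f\|.$$
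So $f_u-f_v\le r_e$, and therefore $|f_u|,|f_v|\le r_e$. The vector $f$ vanishes on $C$ and is harmonic outside $C\cup\{u,v\}$. Thus $f_a$ is the expected value of $f$ at the first vertex of $C\cup\{u,v\}$ that the walk from $a$ visits. That value is zero unless $T_u<T_C$ or $T_v<T_C$. ∎

The next step resembles the Kato-class criterion for Schrödinger operators [AS82], where a uniform bound on a Green's potential gives a bound on a quadratic form.

**Lemma 4.6.** *Every $z\in\mathbb C^V$ that vanishes on $C$ satisfies*
$$|z^*Sz|\le\kappa\|z\|^2\qquad\text{and}\qquad z^*Uz\le\kappa\|z\|^2.$$

*Proof.* Let $A$ be either $S$ or $U$, and let $y$ be real. Apply (1) with $x=\Gamma\mathbf e_a$. Both $|y_u+y_v|/2$ and $|y_u-y_v|/2$ are at most $\|y\|_\infty$, so Lemma 4.5 gives
$$|(\Gamma Ay)_a|\le\|y\|_\infty\sum_{e=(u,v)}w_er_e\big(h_u(a)+h_v(a)\big)=\|y\|_\infty\,\phi_V^C(a)\le\kappa\|y\|_\infty .$$
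Hence $N_{FF}^{-1}A_{FF}$ has absolute row sums at most $\kappa$, and so it has spectral radius at most $\kappa$. It is similar to $N_{FF}^{-1/2}A_{FF}N_{FF}^{-1/2}$. The latter matrix is symmetric or skew-symmetric, so its spectral norm equals its spectral radius. ∎

### 4.3 Grounding One Vector

We now remove the condition on one of the two vectors. The map to Hilbert space that we use is a rescaling of the classical Szegő kernel of the half-plane.

**Lemma 4.7.** *If $C$ has exposure at most $\kappa\le1$, then $C$ is $9\sqrt\kappa$-grounding.*

*Proof.* Let $x\in\mathbb R^V$ be arbitrary. First suppose that $y$ vanishes on $C$ and is nonnegative. For $\xi>0$ define
$$z^\xi_v=y_v^{3/2}\,e^{-\xi(y_v-ix_v)} .$$
Each $z^\xi$ vanishes on $C$. For an ordered pair $(u,v)$ put
$$s=\frac{y_u+y_v}2,\qquad p=\frac{y_u-y_v}2,\qquad q=\frac{x_u-x_v}2,\qquad \theta=\Big(1-\frac{p^2}{s^2}\Big)^{3/2}\frac{s^2}{s^2+q^2},$$
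with $\theta=0$ if $s=0$. For $s>0$, both factors of $\theta$ lie in $[0,1]$. The first is at least $1-\frac32p^2/s^2$ and the second is at least $1-q^2/s^2$. So in all cases
$$0\le\theta\le1,\qquad(1-\theta)s^2\le\tfrac32p^2+q^2. \tag{3}$$

Since $y_uy_v=s^2-p^2$, direct integration gives
$$\int_0^\infty\overline{z_u^\xi}\,z_v^\xi\,d\xi=\frac{(y_uy_v)^{3/2}}{2(s+iq)}=\frac{\theta}{2}\,(s^2-isq), \tag{4}$$
where the integral and the last expression are both zero if $s=0$. In particular $\int_0^\infty|z_v^\xi|^2d\xi=y_v^2/2$. Using $(y_u^2+y_v^2)/2=s^2+p^2$ and (3), we get
$$\int_0^\infty|z_u^\xi-z_v^\xi|^2d\xi=p^2+(1-\theta)s^2\le\tfrac52p^2+q^2 .$$
Summing over the weighted edges of the graph with Laplacian $N$ yields
$$\int_0^\infty\|z^\xi\|^2d\xi\le\tfrac58\|y\|^2+\tfrac14\|x\|^2. \tag{5}$$

By (1), $x^TSy=\sum_e2w_es_eq_e$. We split each term into a $\theta_e$-part and a $(1-\theta_e)$-part.

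For the first part, (1) and the Eulerian condition give $z^*Sz=i\sum_{e=(u,v)}w_e\operatorname{Im}(\overline{z_u}z_v)$ for all complex $z$. Therefore (4), Lemma 4.6 and (5) imply
$$\Big|\sum_e2w_e\theta_es_eq_e\Big|=4\,\Big|\int_0^\infty(z^\xi)^*Sz^\xi\,d\xi\Big|\le\tfrac52\kappa\|y\|^2+\kappa\|x\|^2 .$$

For the second part, (3) gives $2(1-\theta)s|q|\le(1-\theta)s^2+q^2\le\frac32p^2+2q^2$. Since $\sum_ew_ep_e^2=\frac12y^TUy$ and $\sum_ew_eq_e^2=\frac12x^TUx$, we obtain
$$\Big|\sum_e2w_e(1-\theta_e)s_eq_e\Big|\le\tfrac34\,y^TUy+x^TUx\le\tfrac34\kappa\|y\|^2+\|x\|^2 .$$
The last step uses Lemma 4.6 and $U\preceq N$. Together, $|x^TSy|\le4\kappa\|y\|^2+2\|x\|^2$.

Now let $y$ vanish on $C$ and have arbitrary signs. Its positive and negative parts $y^\pm$ vanish on $C$. They satisfy $|y_u-y_v|=|y^+_u-y^+_v|+|y^-_u-y^-_v|$, and hence $\|y^+\|^2+\|y^-\|^2\le\|y\|^2$. It follows that
$$|x^TSy|\le4\kappa\|y\|^2+4\|x\|^2.$$
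Replacing $(x,y)$ by $(\lambda x,y/\lambda)$ and optimizing over $\lambda>0$ gives $|x^TSy|\le8\sqrt\kappa\,\|x\|\|y\|$.

Finally, $|x^TUy|\le\|x\|_U\|y\|_U\le\sqrt\kappa\,\|x\|\|y\|$ by Lemma 4.6. The claim follows because $L=U+S$ and $L^T=U-S$. ∎

### 4.4 Eliminating the Non-Terminals

The next lemma allows a perturbation $E$, which will absorb all sparsification errors.

**Lemma 4.8.** *Let $C$ be $\eta$-grounding with $\eta\le1/4$, and let $E\sqsubseteq\eta N$. Then $\Sigma=\operatorname{Sc}(M+E,C)$ is defined, and*

1. $(\Sigma+\Sigma^T)/2\preceq2N$,
2. $\Sigma-L\sqsubseteq L_H+7\eta N$.

*Proof.* Let $F=V\setminus C$ and $M'=M+E$. For a vector $x$, let $\hat x$ agree with $x$ on $C$ and satisfy $(N\hat x)_F=0$. Then $\hat x$ is $N$-orthogonal to every vector that vanishes on $C$. In particular, $\|\hat x\|$ and $\|x-\hat x\|$ are both at most $\|x\|$. Since $\Sigma$ is supported on $C\times C$,
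$$x^T\Sigma y=\hat x^TM'\hat y-(M'^T\hat x)_F^T\,(M'_{FF})^{-1}\,(M'\hat y)_F .$$

We bound the three factors of the last term. The symmetric part of $M'_{FF}$ is at least $(1-\eta)N_{FF}$. By Fact 3.1, $M'_{FF}$ is invertible and
$$\|N_{FF}^{1/2}(M'_{FF})^{-1}N_{FF}^{1/2}\|_2\le\frac1{1-\eta}.$$
If $z$ vanishes on $C$, then $z^TN\hat y=0$, and so
$$|z^TM'\hat y|\le|z^TS\hat y|+|z^TE\hat y|\le2\eta\|z\|\|y\|.$$
Here we used $S=(L-L^T)/2$ and Definition 4.2. Thus $\|N_{FF}^{-1/2}(M'\hat y)_F\|_2\le2\eta\|y\|$. In the same way, $\|N_{FF}^{-1/2}(M'^T\hat x)_F\|_2\le2\eta\|x\|$. We conclude that
$$|x^T\Sigma y-\hat x^TM\hat y|\le\Big(\eta+\frac{4\eta^2}{1-\eta}\Big)\|x\|\|y\|\le3\eta\|x\|\|y\|. \tag{6}$$
Taking $y=x$ and using $\hat x^TM\hat x=\|\hat x\|^2\le\|x\|^2$ proves the first claim.

For the second claim, $x-\hat x$ and $y-\hat y$ vanish on $C$, so
$$|x^TLy-\hat x^TL\hat y|\le|(x-\hat x)^TLy|+|\hat x^TL(y-\hat y)|\le2\eta\|x\|\|y\|. \tag{7}$$
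Since $M=L_H+L$, inequalities (6) and (7) give
$$|x^T(\Sigma-L)y|\le\|\hat x\|_{L_H}\|\hat y\|_{L_H}+5\eta\|x\|\|y\|. \tag{8}$$
Applying (7) with $y=x$, we also have
$$\|\hat x\|_{L_H}^2=\|\hat x\|^2-\hat x^TL\hat x\le\|x\|^2-x^TLx+2\eta\|x\|^2=x^T(L_H+2\eta N)x .$$
The same holds for $y$. Substituting into (8) and applying Cauchy–Schwarz proves the second claim. ∎

### 4.5 Proof of Lemma 4.1 and the Upper Bounds

*Proof of Lemma 4.1.* Let $\eta=\delta/7$ and $\kappa=(\eta/9)^2$. By Lemmas 4.4 and 4.7 there is an $\eta$-grounding set $C$ with $|C|-1=O(\tau/\delta^2)$. The matrix $\Sigma_0=\operatorname{Sc}(M,C)$ is the Laplacian of an Eulerian graph on $C$.

If $|C|=1$, then $\Sigma_0=0$ and we let $\vec R$ be empty. Otherwise $|C|=O(\tau/\delta^2)$, and we let $\vec R$ be an $\eta/2$-approximation of this graph on $C$, given by Theorem 3.2. It has $O(|C|/\eta^2)=O(\tau/\delta^4)$ edges.

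Let $E=L_{\vec R}-\Sigma_0$. The first part of Lemma 4.8, applied without perturbation, gives $E\sqsubseteq\eta N$. Since $E$ is supported on $C\times C$, we have $L_{\vec R}=\operatorname{Sc}(M+E,C)$. The second part of Lemma 4.8 now gives $L_{\vec R}-L\sqsubseteq L_H+\delta N$. ∎

*Proof of Theorem 1.1.* Apply Lemma 4.1 with $H=\frac t2\,\mathcal U(\vec G)$ and $\delta=1/3$. Then $\tau=(n-1)/(1+t/2)\le2n/t$. As $t\ge1$,
$$L_H+\delta N=\tfrac{2t+1}{3}\,U\preceq tU .$$
The symmetric part of the Laplacian of $\beta\,\mathcal U(\vec G)+\vec G$ is $(1+\beta)U$, which gives the equivalent formulation. The lower bound is proved in Appendix A. ∎

*Proof of Theorem 1.2.* Apply Lemma 4.1 to $\vec G$ and $\frac\epsilon2H$ with $\delta=\epsilon/2$. The matrix $N'=\frac\epsilon2L_H+U$ satisfies $\frac\epsilon2N\preceq N'\preceq N$. Hence $\operatorname{tr}(N'^+U)\le2\tau/\epsilon$, and $\vec R$ has $O(\tau/\epsilon^5)$ edges. The error satisfies $L_{\vec R}-L\sqsubseteq\frac\epsilon2L_H+\frac\epsilon2N'\preceq\epsilon N$. ∎

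**Remark 4.9.** Take $\beta\ge2$ and $\epsilon=1/3$ in Theorem 1.1. Let $M=\beta U+L$ and $P=\beta U+L_{\vec R}$, and let $U_P$ be the symmetric part of $P$. Then $U_P\succeq\frac23(1+\beta)U$, so $P-M\sqsubseteq\frac12U_P$. By Fact 3.1, $I-P^+M$ has norm at most $1/2$ on $\mathbf 1^\perp$ with respect to $U_P$. This is the preconditioning guarantee of Section 4.2 of [KMP22], with $O(n/\beta)$ directed edges in place of $\tilde O(n)$.

## 5 Eulerian Ultrasparsifiers

As in the undirected constructions of [KMST10, JS21], it suffices to find a sparse undirected graph of small trace.

**Lemma 5.1.** *Let $\vec G$ be a strongly connected Eulerian graph on $n\ge2$ vertices, with Laplacian $L=U+S$. Let $H_0$ be a connected undirected graph on the same vertices with $L_{H_0}\preceq U$, and let $\sigma=\operatorname{tr}(L_{H_0}^+U)$. For every $k\ge1$ there are $\beta>0$ and an Eulerian graph $\vec R$ with at most $n/k$ edges such that*
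$$\operatorname{cond}(L,\ \beta L_{H_0}+L_{\vec R})=O(k\sigma/n).$$

*Proof.* Apply Theorem 1.2 with $H=\beta H_0$ and $\epsilon=1/2$. Since $\tau\le\sigma/\beta$, the graph $\vec R$ has at most $c\sigma/\beta$ edges for an absolute constant $c\ge2$. Choose $\beta=ck\sigma/n$. Then $\beta\ge1$, because $\sigma\ge n-1$.

Let $N=L_H+U$ and $P=L_H+L_{\vec R}$. Write $\bar A$ for the restriction of $N^{+/2}AN^{+/2}$ to $\mathbf 1^\perp$. The symmetric part of $P$ lies between $\frac12N$ and $\frac32N$, and $U\succeq N/(1+\beta)$. Fact 3.1 gives $\|\bar P^{-1}\|_2\le2$ and $\|\bar L^{-1}\|_2\le1+\beta$. Also $P-L=L_H+(L_{\vec R}-L)\sqsubseteq\frac32N$. Therefore
$$\|\bar P^{-1}\bar L\|_2\le1+2\cdot\tfrac32=4,\qquad\|\bar L^{-1}\bar P\|_2\le1+\tfrac32(1+\beta).$$
These are the operator norms of $P^+L$ and $L^+P$ induced by $N$. Passing to the norm induced by $(P+P^T)/2$ changes each by a factor of at most $\sqrt3$. Hence $\operatorname{cond}(L,P)=O(\beta)$. ∎

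*Proof of Theorem 1.3.* By [BSS12], $\mathcal U(\vec G)$ has a reweighted subgraph $G'$ with $m'=O(n)$ edges and $L_{G'}\preceq U\preceq2L_{G'}$. Every connected spanning subgraph $H_0$ of $G'$ satisfies $L_{H_0}\preceq U$ and $\sigma\le2\operatorname{tr}(L_{H_0}^+L_{G'})$. We choose $H_0$ in two ways.

- By [AN12], $G'$ has a spanning tree $H_0$ of total stretch $O(m'\log n\log\log n)$. The total stretch equals $\operatorname{tr}(L_{H_0}^+L_{G'})$ [SW09]. So $\sigma=O(n\log n\log\log n)$.
- Theorem 3.1 of [AB13] implies the following. If $\sum_{i=1}^{m'}v_iv_i^T=I_d$ and $d\le r\le m'$, then some $r$ of these terms have an invertible sum whose inverse has trace at most $d\,\frac{m'-d+1}{r-d+1}$. Apply this to the weighted edge vectors of $G'$ multiplied by $L_{G'}^{+/2}$, with $d=n-1$ and $r=\min\{m',\,n-1+\lfloor n/k\rfloor\}$. We get a connected spanning subgraph $H_0$ with $r$ edges and $\sigma=O(nk)$.

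Lemma 5.1 gives the two bounds. ∎

## 6 A Nearly-Linear Time Construction

We return to the notation of Section 4 and prove an algorithmic version of Lemma 4.1.

**Lemma 6.1.** *Suppose $\vec G$ and $H$ have $m$ edges in total and weight ratio $\operatorname{poly}(n/\delta)$, where $\delta\in(0,1)$. In time $\tilde O(m\delta^{-O(1)})$ one can compute, with high probability, an Eulerian graph $\vec R$ with $\tilde O((1+\tau)\delta^{-O(1)})$ edges such that $L_{\vec R}-L\sqsubseteq L_H+\delta N$.*

We use the elimination routine of Peng and Song. Call a vertex set $F$ *dominant* if every $v\in F$ has at most half of its out-weight and at most half of its in-weight inside $F$, ignoring self-loops. In their terminology, the block indexed by $F$ is $1$-RCDD.

**Theorem 6.2** (Theorems 2.4 and 3.3 in [PS22]). *Let $A$ be a strongly connected Eulerian Laplacian on $W$, let $F\subsetneq W$ be dominant (possibly empty), and let $\gamma\in(0,1)$. In time $\tilde O(\operatorname{nnz}(A)\gamma^{-O(1)})$ one can compute, with high probability, a strongly connected Eulerian $\gamma$-approximation of $\operatorname{Sc}(A,W\setminus F)$ on $W\setminus F$ with $\tilde O(|W\setminus F|\gamma^{-O(1)})$ edges.*

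We may take the failure probability to be inverse polynomial in $n$ even if $W$ is small. Indeed, for $|W|\le n^{1/3}$ the output can be checked in time $O(n)$ and the call repeated.

*Proof of Lemma 6.1.* Let $\eta=\delta/7$ and $\kappa=(\eta/9)^2$.

*Sampling the terminals.* Constant-factor estimates of all effective resistances can be computed in nearly-linear time [SS11]. They give values $\tilde\mu_v\in[\mu_v,2\mu_v]$. Let $\lambda=c\log n/\kappa$ for a large constant $c$. Put one arbitrary vertex into $C$, and add each vertex $v$ independently with probability $\min\{1,\lambda\tilde\mu_v\}$. By a Chernoff bound, $|C|=O((1+\tau/\kappa)\log n)$ with high probability.

Fix a trajectory of the walk, and let $X$ be the mass it collects before hitting $C$. If $X>s$, then $C$ misses the shortest initial segment of the trajectory whose vertex set has mass above $s$. This has probability at most $e^{-\lambda s}$, so $\mathbb E_C[e^{\lambda X/2}]\le2$. Averaging over trajectories from $a$ and applying Jensen's inequality gives $\mathbb E_C[e^{\lambda\phi_V^C(a)/2}]\le2$. The exposure of $C$ therefore exceeds $\kappa$ with probability at most $2ne^{-\lambda\kappa/2}$. By Lemma 4.7, $C$ is $\eta$-grounding with high probability.

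*Eliminating the other vertices.* Start with $M_0=M$ and $V_0=V$, and run $r=O(\log n)$ rounds with $\gamma=\eta/(2r)$. In round $i$, mark each vertex of $V_i\setminus C$ independently with probability $1/16$. Let $F_i$ consist of the marked vertices that have at most half of their out-weight and at most half of their in-weight in $M_i$ among the marked vertices. This set is dominant. Put $V_{i+1}=V_i\setminus F_i$ and let $M_{i+1}$ be the output of Theorem 6.2.

By Markov's inequality, a marked vertex fails each of the two conditions with probability at most $1/8$. So each remaining non-terminal is eliminated with probability at least $3/64$ per round, and $V_r=C$ with high probability. We let $L_{\vec R}=M_r$. The size and time bounds follow from Theorem 6.2.

*Bounding the error.* Let $E_i=M_{i+1}-\operatorname{Sc}(M_i,V_{i+1})$, where $M_i$ is viewed as a matrix on $V_i$, and let $E_{<i}=\sum_{j<i}E_j$. We show by induction that
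$$M_i=\operatorname{Sc}(M+E_{<i},V_i)\qquad\text{and}\qquad E_{<i}\sqsubseteq2i\gamma N .$$
Both statements hold for $i=0$. Assume them for some $i<r$. Eliminating in stages gives $\operatorname{Sc}(M_i,V_{i+1})=\operatorname{Sc}(M+E_{<i},V_{i+1})$. The set $V_{i+1}\supseteq C$ is $\eta$-grounding and $E_{<i}\sqsubseteq\eta N$. By Lemma 4.8, the symmetric part of this Schur complement is at most $2N$. Hence $E_i\sqsubseteq2\gamma N$. As $E_i$ is supported on $V_{i+1}\times V_{i+1}$, both statements follow for $i+1$.

Thus $L_{\vec R}=\operatorname{Sc}(M+E_{<r},C)$ with $E_{<r}\sqsubseteq\eta N$. The second part of Lemma 4.8 completes the proof. ∎

*Proof of Theorem 1.4.* Repeat the proofs of Theorems 1.1 and 1.2 in Section 4.5, using Lemma 6.1 in place of Lemma 4.1. ∎

## A The Lower Bound for the Directed Cycle

We prove the second half of Theorem 1.1. Let $L=U+S$ be the Laplacian of the unweighted directed $n$-cycle. Consider an Eulerian $\epsilon$-approximation of its $\beta$-partial symmetrization, with $t=\epsilon(1+\beta)\ge1$. Let $\tilde S$ be the skew-symmetric part of the Laplacian of this approximation, and let $q$ be the number of unordered pairs with $w(u,v)\ne w(v,u)$.

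The matrix $\tilde S$ has exactly $2q$ nonzero entries. Its rows sum to zero, so every nonzero row contains at least two of them. Hence $\operatorname{rank}\tilde S\le q$. Taking skew-symmetric parts does not increase the spectral norm, so
$$\big\|U^{+/2}SU^{+/2}-U^{+/2}\tilde SU^{+/2}\big\|_2\le t .$$
By the Eckart–Young theorem, $q$ is at least the number of singular values of $U^{+/2}SU^{+/2}$ that exceed $t$.

The matrices $U$ and $S$ are circulant. On the $j$-th Fourier vector their eigenvalues are $1-\cos(2\pi j/n)$ and, up to sign, $i\sin(2\pi j/n)$. The singular values of $U^{+/2}SU^{+/2}$ on $\mathbf 1^\perp$ are therefore $|\cot(\pi j/n)|$ for $j=1,\dots,n-1$.

Since $t\ge1$, concavity gives $\arctan(1/t)\ge\pi/(4t)$. So for every integer $1\le j<n/(4t)$, the singular values indexed by $j$ and by $n-j$ both exceed $t$. There are at least $n/(4t)-1$ such integers, and all these indices are distinct. Hence $q\ge n/(2t)-2$. ∎
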